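# Limits of Randomized CUSUM Tuning for Attack Impact Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much random tuning of a CUSUM detector can reduce the impact of stealthy sensor attacks on a stable linear Gaussian control loop. The gain is measured against the best static tuning with the same mean time between false alarms $\tau$. If the tuning is announced, or if only the threshold is random, the gain tends to $1$ as $\tau\to\infty$. We then let the bias be random as well, against an adversary who knows only the law of the tuning and earns nothing when detected. As $\tau\to\infty$, the supremum of the gain over all systems is exactly $4$ if the tuning is drawn once. It is asymptotic to $2\sqrt e\,R$ if the attack lasts a large number $R$ of switching periods. For attacks of length $N$ on $m$ sensors and $\tau\ge72mN^2$, no schedule independent of the noise gains more than $27N^{1/5}$, and a second-order system gains at least $N^{1/5}/10$. For systems of fixed size with nonnegative real poles, the sharp exponent is $1/6$.

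**Index Terms:** Networked control systems, stealthy attacks, CUSUM, moving target defense.

## I. Introduction

An anomaly detector in a networked control system restricts what an undetected adversary can do, at the price of false alarms. Urbina et al. [1] describe this trade-off by plotting the stealthy attack impact against the mean time between false alarms $\tau$. For the CUSUM detector [2], tuning rules and impact computations are given in [3], [4].

Several works let the threshold vary. Ghafouri et al. [5] optimize time-dependent thresholds against detectable attacks. Umsonst et al. [6] draw the threshold secretly and solve a game in which the attack fits inside one switching period. Such defenses leave the control loop untouched, unlike moving target defenses that alter the dynamics [7].

The starting point of this paper is the work of Anand, Hassan and Sandberg [8]. They propose random threshold switching as a way of improving the trade-off of [1], and they give conditions under which the impact is concave in $\tau$. They do not quantify the possible improvement.

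### A. Motivation

The argument in [8] assigns the value $p\tau_1+(1-p)\tau_2$ to a mixture of two thresholds. When a stateless detector is switched at every step, however, it is the alarm rates $1/\tau_i$ that are averaged. We therefore count the false alarms of the switched detector directly, and ask by what factor randomization can divide the impact.

A CUSUM detector has two parameters, the threshold $\alpha$ and the bias $b$. False alarms are controlled by the product $\alpha b$. Rapidly varying attacks are limited by $\alpha$, and slow drifts by $b$. By moving secretly along a curve $\alpha b=\text{const}$, the operator threatens both kinds of attack while meeting the false alarm requirement at every draw. This option is absent from [8], where the bias is fixed or proportional to the threshold, and from [5], [6].

Our contributions, for the model of Section II, are as follows.

1. For any fixed system and horizon, announced schedules and secret schedules with a fixed bias have gain at most $1+o(1)$ as $\tau\to\infty$.
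2. For a secret tuning drawn once, the supremum over systems of the large-$\tau$ gain is exactly $4$.
3. For secret periodic switching with $R$ periods per attack, this supremum lies between $2\sqrt e\,R$ and $2\sqrt e\,(1+\sqrt R)^2$.
4. For general secret schedules and $\tau\ge72mN^2$, the largest gain has order $N^{1/5}$. The order is $N^{1/6}$ for systems of fixed size with nonnegative real poles.

To our knowledge, no unbounded gain from retuning a CUSUM detector, and no matching limit, was known before.

We borrow the payoff model from [6]. That different CUSUM tunings suit different time scales is classical, and is the reason for running several charts in parallel [9], [10]. The $1/x$ tails in our designs are those of the equal-revenue distribution from pricing theory [11].

Section II formulates the problem, Section III states and discusses the results, and Section IV concludes. All proofs are in the appendix.

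*Notation:* Time intervals $J=(u,t]$ are nonempty sets of consecutive integers, and $y(J)=\sum_{t\in J}y_t$. The standard Gaussian tail probability is $Q$. Finite sequences are extended by zero, and
$$V(h)=\tfrac12\sum_{t\in\mathbb Z}|h_{t+1}-h_t|.$$
Thus $V$ is a norm, and $\|h\|_\infty\le V(h)\le\|h\|_1$.

## II. Problem formulation

### A. System description

As in [8], the plant and the controller are
$$
\begin{aligned}
x[t+1]&=Ax[t]+Bu[t]+\omega[t], & y[t]&=Cx[t]+v[t],\\
\hat x[t+1]&=A\hat x[t]+Bu[t]+Lr[t], & u[t]&=-K\hat x[t].
\end{aligned}
$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, the noises are independent, white and Gaussian, and $L$ is the steady-state Kalman gain. The residue is $r=\tilde y-C\hat x$, where $\tilde y$ is the received measurement.

**Assumption 2.1.** The plant is controllable and observable, and $A$, $A-BK$ and $A-LC$ are Schur. Without attack, the residues are i.i.d. $\mathcal N(0,\Sigma_r)$, where $\Sigma_r\succ0$ has unit diagonal. ◁

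*Detector.* The two-sided CUSUM statistics, with a tuning common to all sensors, are
$$S_i^\pm[t]=\max\big(0,\;S_i^\pm[t-1]\pm r_i[t]-b_t\big).$$
An alarm is raised if some $S_i^\pm[t]$ exceeds $\alpha_t$. All statistics are then reset to zero. For $m=1$, the choice $\alpha_t=0$ gives the $\chi^2$ detector.

*Schedules.* A schedule $\pi$ is a random sequence $(\alpha_t,b_t)_{t\in\mathbb Z}$ in $[0,\infty)^2$, independent of the noise, whose law is invariant under some nonzero time shift. It is **$\tau$-admissible** if, without attack,
$$\limsup_{D\to\infty}\frac1D\,\mathbb E\big[\text{number of alarms in }(0,D]\big]\le\frac1\tau .$$

Using $(0,\alpha+b)$ instead of $(\alpha,b)$ at one step gives the same decision and leaves all statistics at zero. Hence a schedule can also *restart* the detector. We call a schedule

- *static* if it uses one deterministic tuning at all times;
- *frozen* if it uses one random tuning at all times;
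- *$T$-clocked* if it uses one tuning in each period $(jT-T,jT]$, restarts at the end of each period, and the sequence of tunings is stationary.

### B. Adversarial description

*Resources.* Using the sensor attack of [8], the adversary replaces $N$ consecutive residues by a sequence $\mathbf r=(r[1],\dots,r[N])$ of its choice. As in [8], the statistics are zero when the attack begins. The final state deviation caused by the attack is
$$H\mathbf r=\sum_{t=1}^NH_t\,r[t],\qquad H_t=\big((A-BK)^{N-t}-A^{N-t}\big)L .$$
We assume $H\ne0$.

*Knowledge and objective.* The adversary knows the system and the law of $\pi$, but not its realization. As in [6], a detected attack earns nothing. Let $q_s(\mathbf r)$ be the probability that $\mathbf r$ *passes*, that is, raises no alarm, when injected during $(s,s+N]$. The impact is
$$\mathbb I(\pi)=\max_s\ \sup_{\mathbf r}\ q_s(\mathbf r)\,\|H\mathbf r\|_\infty. \tag{1}$$
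For a static schedule, this is the impact of [8]. If the realization is *announced*, (1) is replaced by $\max_s\mathbb E\sup\{\|H\mathbf r\|_\infty:\mathbf r\text{ passes}\}$. This corresponds to the averaged impact in [8].

Let $\mathbb I_{\rm st}(\tau)$ be the infimum of the impact over $\tau$-admissible static schedules. The **gain** of a class of schedules is the supremum of $\mathbb I_{\rm st}(\tau)/\mathbb I(\pi)$ over its $\tau$-admissible members. We write $G_{\rm fr}(\tau)$, $G_T(\tau)$ and $G(\tau)$ for the gains of frozen, $T$-clocked and all schedules.

**Problem 1.** Determine how large these gains can be. ◁

**Remark 1.** During an attack, only an alarm reveals anything about the schedule, and an alarm cancels the payoff. Feedback and randomization therefore do not help the adversary in (1). ◁

## III. Results and Discussion

Let $h_{li}$ be the sequence of $(l,i)$ entries of $H_1,\dots,H_N$. Define
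$$M_l=\sum_iV(h_{li}),\qquad\Lambda_l=\sum_i\|h_{li}\|_1,\qquad \bar z=\sqrt{2\log(2m\tau)} .$$
Put $M=\max_lM_l$ and $\Lambda=\max_l\Lambda_l$. Note that $M_l\le\Lambda_l\le NM_l$.

### A. Announced tuning and fixed bias

**Proposition 3.1.** Let Assumption 2.1 hold, and fix the system and $N$.

1. The static tuning $(\alpha,b)$ has impact $\max_l(\alpha M_l+b\Lambda_l)$.
2. The gain of announced schedules tends to $1$ as $\tau\to\infty$. The same holds for secret schedules whose bias is a deterministic constant. □

A gain that persists for large $\tau$ thus requires both secrecy and a bias that is not fixed.

### B. Frozen and clocked tuning

#### 1) Main results

Define
$$\Gamma_{\rm fr}=\sup\ \limsup_{\tau\to\infty}G_{\rm fr}(\tau),\qquad \Gamma_R=\sup\ \limsup_{\tau\to\infty}G_T(\tau).$$
Both suprema run over all systems satisfying Assumption 2.1. The first also runs over all $N$, and the second over all $T$, with $N=RT$.

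**Theorem 3.2.** It holds that $\Gamma_{\rm fr}=4$. For every integer $R\ge1$,
$$2\sqrt e\,R\ \le\ \Gamma_R\ \le\ \min\big\{4R,\ 2\sqrt e\,(1+\sqrt R)^2\big\}.$$
In particular, $\Gamma_R/R\to2\sqrt e$. Systems with $n=2$ and $m=1$ suffice for the lower bounds. □

#### 2) Discussion

The clocked design is explicit. Put $\nu=e^{-1/2}$, and let $X_0$ have the tail
$$\mathbb P(X_0\ge x)=\psi(x):=\begin{cases}e^{-\nu x},&0\le x\le1/\nu,\\ \nu/x,&x\ge1/\nu.\end{cases} \tag{2}$$
In each period, draw an independent copy of $X_0$, clip it to a range $[x_-,x_+]$ to obtain $X$, and use
$$\alpha(X)=\frac{\bar z\gamma X}{2},\qquad b(X)=\frac{\bar z}{2\gamma X}, \tag{3}$$
where $\gamma>0$ is a design parameter. A small $X$ catches rapid attacks and a large $X$ catches drifts. An attack must survive every period that it uses, so the adversary can profitably collect only about one period's worth of damage.

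The upper bounds allow any stationary dependence between periods. Such dependence therefore cannot improve the constant $2\sqrt e$.

**Example 3.1.** Take $N=10^4$, $\tau=10^6$ and the system $\mathcal P^{\rm osc}_{50}$ of Appendix A.5. Use (3) with $T=2500$, $\gamma=\sqrt{50}$ and range $[0.2,5]$, so that $\alpha\approx19.05X$ and $b\approx0.381/X$. Inequality (14) applies with $z=4$, $\bar z\approx5.387$, $\theta=1/2$ and $R'=5$. It shows that every admissible static tuning has more than $1.5$ times the impact of this schedule. ◁

### C. General schedules

#### 1) Main results

The linear growth in $R$ cannot continue up to $R=N$. The next theorem covers every schedule, including those that switch at each step, and holds for finite $\tau$.

**Theorem 3.3.** Let $N\ge2$ and $\tau\ge72mN^2$, and consider systems satisfying Assumption 2.1.

1. Every system has $G(\tau)\le27N^{1/5}$. For each $N$, some system with $n=2$ and $m=1$ has $G(\tau)\ge N^{1/5}/10$.
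2. If all eigenvalues of $A$ and $A-BK$ are real and nonnegative, then $G(\tau)\le41(mnN)^{1/6}$. For each $N$, some such system with $n=2$ and $m=1$ has $G(\tau)\ge N^{1/6}/10$. □

#### 2) Discussion

The optimal order in part 1 is reached by (3) with about $N^{1/5}$ switches per attack. Informally, a gain of order $R$ requires $X$ to range over $[1/R,R]$. The time scale $\alpha/b=\gamma^2X^2$ then varies by a factor $R^4$. It must fit between one step and one period $N/R$, which gives $R^5\le N$.

The upper bound rests on a dichotomy. To catch a slow drift, a schedule needs a long stretch of small bias. The false alarm constraint then forces it to tolerate large bursts there, and the adversary can bet on the location of that stretch.

The results have three limitations. The large gains are shown for slow plants and long horizons, and need not occur for a given plant. The adversary has no information on the realization when it picks its starting time. Finally, the benchmark is a single static CUSUM detector, so we make no claim of superiority over other architectures, such as parallel charts.

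## IV. Conclusions

We quantified how far the randomized tuning of [8] can be taken for CUSUM detectors. For large $\tau$, announced tuning and threshold-only randomization give no first-order reduction of the impact. Secret joint randomization of bias and threshold gains up to a factor $4$ with one draw, and up to about $2\sqrt e\,R$ with many periods $R$. The largest possible gain has order $N^{1/5}$. The exact value of $\Gamma_R$ for finite $R$ and the best schedule for a given plant remain open.

## Appendix

### A.1 Preliminary results

For $J=(u,t]$, put $d(J)=\alpha_t+b(J)$. Call $J$ *violated* if $|r_i(J)|>d(J)$ for some $i$. For $z>0$, call an interval $W$ *$z$-good* if $d(J)\ge z\sqrt{|J|}$ for all intervals $J\subseteq W$. Goodness depends only on the schedule.

**Lemma A.1.**

(a) Starting from zero statistics, the number of alarms in $(0,D]$ equals the largest number of disjoint violated intervals in $(0,D]$. In particular, an attack passes if and only if it violates no interval.

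(b) Let $\pi$ be $\tau$-admissible, with law invariant under the shift by $|W|$. Then $W$ fails to be $z$-good with probability at most $|W|/(2\tau Q(z))$.

(c) A static, frozen or clocked schedule whose tunings satisfy $\alpha b=\bar z^2/4$ is $\tau$-admissible.

*Proof.* (a) Unrolling the recursion shows that $S_i^\pm[t]$ is the positive part of $\max_u\{\pm r_i((u,t])-b((u,t])\}$, where $u<t$ ranges back to the last reset. So each alarm ends a violated interval that begins after the previous alarm. Conversely, a violated interval with no alarm before its last step has an alarm at that step.

(b) Given a schedule with $d(J)<z\sqrt{|J|}$, the first sensor violates $J$ with probability at least $2Q(z)$. Hence each translate of $W$ by a multiple of $|W|$ contains an alarm with probability at least $2Q(z)\,\mathbb P(W\text{ is not }z\text{-good})$. Admissibility bounds this quantity by $|W|/\tau$.

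(c) Each alarm ends a violated interval that begins after the last alarm or restart. These intervals have distinct starting points. Given the tuning, $\exp\{2b(\pm r_i((u,t])-b(t-u))\}$ is a martingale in $t$ with mean one. By the maximal inequality, a given $u$ starts such an interval with probability at most $2me^{-2\alpha b}=1/\tau$. ∎

By (a), shifting a schedule by a uniformly random phase preserves admissibility. The result is stationary, and neither form of the impact increases. When bounding the impact of a general schedule from below, we may therefore assume stationarity.

**Lemma A.2.** Let the scalar sequence $h$ be supported on an interval $W$.

(a) If $|r(J)|\le\alpha+b|J|$ for all intervals $J\subseteq W$, then $|h\cdot r|\le\alpha V(h)+b\|h\|_1$.

(b) There is a sequence $p$ supported on $W$ with $|p(J)|\le1$ for all intervals $J$ and $h\cdot p=V(h)$. We call it the *pattern* of $h$.

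*Proof.* (a) Write $h=\int_0^\infty(\mathbf 1_{h>y}-\mathbf 1_{h<-y})\,dy$, and split each level set into maximal intervals. The number of these intervals integrates to $V(h)$, and their total length integrates to $\|h\|_1$.

(b) Put $\xi_t=\mathbf 1\{h_t>h_{t+1}\}$, and $p_t=\xi_t-\xi_{t-1}$ for $t\in W$. Interval sums of $p$ telescope. Summation by parts gives $h\cdot p=\sum_t(h_t-h_{t+1})_+=V(h)$. ∎

### A.2 Proof of Proposition 3.1

*Part 1.* Lemmas A.1(a) and A.2(a) give the upper bound. It is attained for row $l$ by $r_i=\alpha p_i+b\,\mathrm{sgn}(h_{li})$, where $p_i$ is the pattern of $h_{li}$.

Choosing $\alpha b=\bar z^2/4$ with $\alpha/b=\Lambda/M$ also gives
$$\mathbb I_{\rm st}(\tau)\le\bar z\sqrt{M\Lambda}. \tag{4}$$

*Part 2.* Define
$$I_0=\min\Big\{\max_l(\alpha M_l+b\Lambda_l):\ \alpha,b\ge0,\ \ \alpha+bk\ge\sqrt k\ \text{ for }k=1,\dots,N\Big\}.$$
The constraint for $k=1$ gives $I_0\ge M>0$. We first show that
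$$\mathbb I_{\rm st}(\tau)\le(1+o(1))\,\bar zI_0. \tag{5}$$

Let $b_N=\sqrt N-\sqrt{N-1}$. A feasible pair with $b<b_N$ can be replaced by the feasible pair $(\sqrt N-Nb_N,b_N)$. This does not increase $\alpha+bx$ for any $x\le N$, so it does not increase the objective. Hence some minimizer has $b\ge b_N$, and it satisfies $\alpha+bk\ge\sqrt k$ for all integers $k\ge1$.

For $y\ge1$, the alarm rate of the tuning $(y\alpha,yb)$ is at most
$$\sum_{k\ge1}m\,e^{-y^2(\alpha+bk)^2/(2k)}\le e^{-y^2/2}\sum_{k\ge1}m\,e^{1/2-(\alpha+bk)^2/(2k)}.$$
The last series converges because $b>0$. So some $y=(1+o(1))\bar z$ is admissible, which proves (5).

Now let $\pi$ be stationary and admissible, and define $z$ by $Q(z)=(\log\tau)/\tau$. Then $z/\bar z\to1$. By Lemma A.1(b), the interval $(-N,N]$ is $z$-good with probability at least $1-\delta$, where $\delta=N/\log\tau$.

*Fixed bias.* On this event, $\alpha_t\ge\alpha_*:=\max_{0\le k\le N}(z\sqrt k-bk)$ for $1\le t\le N$. The optimal attack against $(\alpha_*,b)$ then passes, so $\mathbb I(\pi)\ge(1-\delta)zI_0$.

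*Announced schedules.* Put
$$b'_t=\min(b_t,z\sqrt N),\qquad\alpha'_t=\max_{0\le k\le N}\Big(z\sqrt k-\sum_{u=t-k+1}^{t}b'_u\Big).$$
These sequences are stationary and lie in $[0,z\sqrt N]$. They satisfy $\alpha'_{t-1}\le\alpha'_t+b'_t$, and $\mathbb E\alpha'_0+k\,\mathbb Eb'_0\ge z\sqrt k$ for $k\le N$. On the good event, $\alpha'_t\le\alpha_t$ for $1\le t\le N$. An attack that passes $(\alpha',b')$ then passes $\pi$.

Fix a row $l$ and a sensor $i$, and write $h=h_{li}$. Let $\sigma_t$ be the sign of $h_t$, counting zero as positive, and split $(0,N]$ into maximal runs of constant sign. Put $c_t=|h_t|$ at the end of a run, and $c_t=(|h_t|-|h_{t+1}|)_+$ elsewhere. Then
$$V(h)\le\sum_{\rm runs}V(h\mathbf 1_{\rm run})=\sum_tc_t\le\|h\|_1.$$
Let $y_t=\alpha'_t$ if $c_t>0$ or $t$ ends a run, and $y_t=0$ otherwise. Choose $r_i[t]$ so that, in the detector tuned by $(\alpha',b')$,
$$S_i^{\sigma_t}[t-1]+\sigma_tr_i[t]-b'_t=y_t .$$
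The opposite statistic becomes $(S_i^+[t-1]+S_i^-[t-1]-2b'_t-y_t)_+$. By induction, $S_i^+[t]+S_i^-[t]\le\alpha'_t$. Thus the attack passes, and $S_i^{\sigma_t}[t-1]=0$ whenever $t$ starts a run. Summation by parts in each run gives
$$h\cdot r_i=\sum_t\big(|h_t|b'_t+c_t\alpha'_t\big).$$

Summed over $i$, this is at most $2z\sqrt N\Lambda$ and has mean at least $M_l\,\mathbb E\alpha'_0+\Lambda_l\,\mathbb Eb'_0$. Choosing the best row, the announced impact is at least $zI_0-2\delta z\sqrt N\Lambda$.

Both bounds are uniform in $\pi$, and both classes contain the static schedules. Together with (5), this proves part 2. ∎

### A.3 Proof of the upper bounds in Theorem 3.2

Let $\pi$ be admissible and $T$-clocked, with tuning $(\alpha^j,b^j)$ in the period $W_j$. Let the attack occupy $W_1,\dots,W_R$, and take $Q(z)=(\log\tau)/\tau$. By Lemma A.1(b), each period satisfies
$$\alpha^j+b^jk\ge z\sqrt k\qquad(1\le k\le T)$$
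with probability at least $1-\delta$, where $\delta=T/(2\log\tau)\to0$.

Put $M_{lj}=\sum_iV(h_{li}\mathbf 1_{W_j})$, and let $l$ attain $M'=\max_l\sum_jM_{lj}$. Then $M\le M'\le\Lambda\le TM'$.

For $\varepsilon\in(0,1)$, choose a quantile $\alpha_*$ with $\mathbb P(\alpha^1<\alpha_*)\le\varepsilon\le\mathbb P(\alpha^1\le\alpha_*)$. Let $b_*\ge0$ be the smallest number such that
$$\alpha_*+b_*k\ge z\sqrt k\qquad(1\le k\le T). \tag{6}$$
Then $\mathbb P(b^j\ge b_*)\ge\varepsilon-\delta$.

We use two attacks. Some row of $H$ has $\ell_1$ mass at least $\Lambda/R$ in some period. Injecting $b_*$ times the signs of that row in that period gives
$$\mathbb I(\pi)\ge(\varepsilon-\delta)\,b_*\Lambda/R. \tag{7}$$
Injecting $\alpha_*$ times the patterns of $h_{li}\mathbf 1_{W_j}$ in a set $\mathcal D$ of periods gives
$$\mathbb I(\pi)\ge\alpha_*\Big(\sum_{j\in\mathcal D}M_{lj}\Big)\,\mathbb P\big(\alpha^j\ge\alpha_*\text{ for all }j\in\mathcal D\big). \tag{8}$$

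*The bounds $4R$ and $4$.* Let $f$ be the piecewise linear interpolant of $\sqrt{\cdot}$ at the nonnegative integers. Take $\varepsilon=1/2$, and let $\mathcal D$ be the best single period. Averaging (7) and (8), and then using (6), gives
$$\mathbb I(\pi)\ge\frac{1-2\delta}{4R}(\alpha_*M'+b_*\Lambda)\ge\frac{1-2\delta}{4R}\,zM'f(\Lambda/M').$$
Since $f$ is concave and $f(0)=0$, we have $M'f(\Lambda/M')\ge Mf(\Lambda/M)$. Each linear piece of $f$ is feasible in the definition of $I_0$, so $Mf(\Lambda/M)\ge I_0$. By (5), $\Gamma_R\le4R$.

For a frozen schedule, the same argument applies with $R=1$ and $T=N$. Hence $\Gamma_{\rm fr}\le4$.

*The bound $2\sqrt e(1+\sqrt R)^2$.* This exceeds $4R$ for $R\le4$, so let $R\ge5$.

Suppose first that $\Lambda\le R^2M'$. Injecting $z$ times the patterns in all periods gives
$$\mathbb I(\pi)\ge(1-R\delta)zM'\ge(1-R\delta)z\sqrt{M\Lambda}/R.$$
By (4), the limiting gain is at most $R$.

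Suppose now that $\Lambda>R^2M'$. Put $x=R^{-1/2}$ and $\varepsilon=x/(1+x)$. Include each period in $\mathcal D$ independently with probability $1-e^{-x}\ge\varepsilon$. Let $Z$ count the periods with $\alpha^j<\alpha_*$, so that $\mathbb E[Z\mid\alpha^j\ge\alpha_*]\le\varepsilon R/(1-\varepsilon)=1/x$. Averaging (8) over $\mathcal D$ and applying Jensen's inequality gives
$$\mathbb I(\pi)\ge\alpha_*\varepsilon\sum_jM_{lj}\,\mathbb E\big[\mathbf 1\{\alpha^j\ge\alpha_*\}e^{-xZ}\big]\ge\alpha_*c_1,\qquad c_1=\frac{\varepsilon(1-\varepsilon)M'}{e}.$$

Let $c_2=\varepsilon\Lambda/R$. Since $R(1-\varepsilon)>e$ for $R\ge5$, we have $eR\le c_2/c_1\le T$. As $\varepsilon\ge1/(eR)$, the integer $k=\lfloor c_2/c_1\rfloor$ is at least $(1-\varepsilon)c_2/c_1$. Averaging the last bound with (7) and using (6) gives
$$
\begin{aligned}
\mathbb I(\pi)&\ge(1-o(1))\,\frac{c_1}2(\alpha_*+b_*k)\ \ge\ (1-o(1))\,\frac z2\sqrt{(1-\varepsilon)c_1c_2}\\
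&=(1-o(1))\,\frac{z\sqrt{M'\Lambda}}{2\sqrt e\,(1+\sqrt R)^2}.
\end{aligned}
$$
Comparison with (4) completes the proof. ∎

### A.4 Proof of the upper bounds in Theorem 3.3

Define $z>0$ by $Q(z)=2N/\tau$. The inequality $(z+u)^2/2\le z^2+u^2$ gives $Q(z)\ge e^{-z^2}/(2\sqrt2)$, so $z^2\ge\log(\tau/(6N))$. Since $\tau\ge72mN^2$,
$$\bar z\le2z. \tag{9}$$

Let $\pi$ be stationary and admissible, and let $\mathcal G$ be the event that $(0,2N]$ is $z$-good. Lemma A.1(b) gives $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, the attack formed by $z$ times the patterns of any row passes. Hence
$$\mathbb I(\pi)\ge zM/2. \tag{10}$$

Let $\phi(\ell)$ be the maximum of $\sum_iV(h_{li}\mathbf 1_W)$ over all rows $l$ and all intervals $W\subseteq(0,N]$ of length at most $\ell$.

**Lemma A.3.** For every integer $\ell\ge1$,
$$\mathbb I(\pi)\ge z\min\left\{\frac{\Lambda}{32\sqrt\ell},\ \frac{\ell^{3/2}\phi(\ell)}{8N}\right\}.$$

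*Proof.* Put $\beta=z/(8\sqrt\ell)$. Let $\mathcal F$ be the event that $d(J)<\beta|J|$ for some interval $J\subseteq(0,N]$. Outside $\mathcal F$, the attack $r_i=\beta\,\mathrm{sgn}(h_{li})$ passes. If $\mathbb P(\mathcal F)\le3/4$, then $\mathbb I(\pi)\ge\beta\Lambda/4$, which is the first term.

Otherwise, $\mathbb P(\mathcal F\cap\mathcal G)\ge1/4$. Define the events
$$\mathcal E_s=\Big\{d((u,t])\ge\tfrac12z\sqrt\ell\ \text{ whenever }s\le u<s+\ell\text{ and }u<t\le s+N\Big\}.$$

On $\mathcal F\cap\mathcal G$, some $J\subseteq(0,N]$ satisfies $z\sqrt{|J|}\le d(J)<\beta|J|$. Thus $|J|>64\ell$ and $b(J)<\beta|J|$. The interval $J$ contains at least $|J|/(4\ell)$ disjoint intervals of length $3\ell$. One of them, say $(u_0,u_0+3\ell]$, has total bias at most $4\ell\beta=z\sqrt\ell/2$. For $u_0+\ell\le u<u_0+3\ell$ and $u<t\le2N$, it follows that
$$d((u,t])=d((u_0,t])-b((u_0,u])\ge z\sqrt\ell-\tfrac12z\sqrt\ell .$$
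So $\mathcal E_s$ holds for $u_0+\ell\le s\le u_0+2\ell$. At least $\ell$ of the events $\mathcal E_1,\dots,\mathcal E_N$ therefore occur on $\mathcal F\cap\mathcal G$. By stationarity, $\mathbb P(\mathcal E_s)\ge\ell/(4N)$ for every $s$.

Let the row $l$ and the interval $W=(s,s']$ attain $\phi(\ell)$. Inject $z\sqrt\ell/2$ times the patterns of $h_{li}\mathbf 1_W$. If $J=(u,t]\subseteq(0,N]$ meets $W$, replacing $u$ by $\max(u,s)$ preserves $r_i(J)$ and does not increase $d(J)$. Hence the attack passes on $\mathcal E_s$, which gives the second term. ∎

*Part 1.* Put $\rho=\Lambda/M\in[1,N]$. For $\ell\le N$, the triangle inequality for $V$ gives $\phi(\ell)\ge M/\lceil N/\ell\rceil\ge M\ell/(2N)$. Lemma A.3 with $\ell=\lceil(N^2\rho)^{1/3}\rceil\le N$ yields
$$\mathbb I(\pi)\ge zM\rho^{5/6}N^{-1/3}/46 .$$
Combining this with (4), (9) and (10), and bounding a minimum by a weighted geometric mean,
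$$G(\tau)\le2\min\big\{2\rho^{1/2},\,46(N/\rho)^{1/3}\big\}\le2\cdot2^{2/5}\,46^{3/5}N^{1/5}\le27N^{1/5}.$$

*Part 2.* Let $g_j$, $j\ge0$, be an entry of $((A-BK)^j-A^j)L$. By the Cayley–Hamilton theorem, its difference sequence is annihilated by a product of $2n$ operators $(y_j)\mapsto(y_{j+1}-\mu y_j)$ with $\mu\ge0$.

Each such operator removes at most one sign change. For $\mu=0$, it deletes the first term. For $\mu>0$, the output has the signs of the differences of $y_j/\mu^j$, and taking differences removes at most one sign change.

Hence $g$ has at most $2n+1$ monotone pieces, and $V(h_{li})\le(2n+2)\|h_{li}\|_\infty$. With $\kappa=4mn$, it follows that $\phi(\ell)\ge\phi(1)\ge M/\kappa$. Lemma A.3 with $\ell=\lceil(\rho\kappa N)^{1/2}\rceil$ gives $\mathbb I(\pi)\ge zM\rho^{3/4}(\kappa N)^{-1/4}/46$. Therefore
$$G(\tau)\le2\min\big\{2\rho^{1/2},\,46(\kappa N/\rho)^{1/4}\big\}\le2\cdot2^{1/3}\,46^{2/3}(\kappa N)^{1/6}\le41(mnN)^{1/6}.\qquad∎$$

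### A.5 Proof of the lower bounds in Theorems 3.2 and 3.3

*The systems.* Let $\lambda=1-N^{-2}$, $a\in\{-\lambda,1/2\}$, $\eta>0$, and
$$A=\begin{bmatrix}\lambda&0\\0&a\end{bmatrix},\quad B=\begin{bmatrix}1\\\eta\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad K=\begin{bmatrix}0&a/\eta\end{bmatrix}.$$
Take noise covariances $\sigma^2I$ and $\sigma^2$, with $\sigma$ chosen so that $\Sigma_r=1$. The eigenvalues of $A-BK$ are $\lambda$ and $0$, and Assumption 2.1 holds.

The error covariance satisfies $\Sigma_e=A\Sigma_eA^T+\sigma^2I-LL^T$ with $L=A\Sigma_eC^T$. If $L_2=0$, the off-diagonal equation gives $(\Sigma_e)_{12}=0$. Then $L_2=a(\Sigma_e)_{22}\ne0$, a contradiction. Hence $KL\ne0$.

Since $K(A-BK)=0$, we have $(A-BK)^j-A^j=-A^{j-1}BK$ for $j\ge1$. Now take $(x_1+x_2,\,x_1-x_2)$ as the state. Up to a common nonzero factor, which does not affect gains, the rows of $H$ are $h'\pm h''$, where
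$$h'_t=\lambda^{N-1-t},\qquad h''_t=\eta\,a^{N-1-t}\qquad(1\le t<N),$$
and $h'_N=h''_N=0$. Thus $\|H\mathbf r\|_\infty=|h'\cdot\mathbf r|+|h''\cdot\mathbf r|$.

For an integer $1\le k<N-2$, define

- $\mathcal P_k^{\rm osc}$ by $a=-\lambda$ and $\eta=1/k$;
- $\mathcal P_k^{\rm pos}$ by $a=1/2$ and $\eta=N/k$.

In both systems, $\sum_th'_t\ge N-2$, $\sum_th''_t\ge0$, $V(h')=1$ and $V(h'')\ge(N-2)/k$. So the first row has $\Lambda_1\ge N-2$ and $M_1\ge(N-k-2)/k$.

If $2Q(z)>k/\tau$, Lemma A.1(b) forces $\alpha+bk\ge z\sqrt k$ for every admissible static tuning. By Proposition 3.1,
$$\mathbb I_{\rm st}(\tau)\ge z\,(N-k-2)/\sqrt k. \tag{11}$$
In the parameter choices below we take $Q(z)=2N/\tau$. Then $z/\bar z\to1$ as $\tau\to\infty$, and (9) holds for $\tau\ge72N^2$.

*The clocked schedule.* Use (2) and (3). This schedule is admissible by Lemma A.1(c).

Fix any starting time and any attack that passes with probability $q>0$. The periods cut the attack into at most $R'=\lceil N/T\rceil+1$ pieces, each of length at most $T$. The values $X\in[x_-,x_+]$ for which piece $j$ passes form a nonempty compact set. Let $u_j$ be its minimum and $w_j$ its maximum, and put
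$$Y=\sum_j\Big[(u_j-x_-)+\Big(\frac1{w_j}-\frac1{x_+}\Big)\Big].$$

**Lemma A.4.** It holds that $qY\le\nu$.

*Proof.* The function $\log\psi$ is convex and vanishes at $0$, so $\psi(x)\psi(y)\le\psi(x+y)$. Also $x\psi(x)\le\nu$ for all $x$, because $1/(e\nu)=\nu$.

Next, we show that $\psi(x)+\psi(1/x)\ge1$. By symmetry, assume $x\le1$. For $x\le\nu$, the sum is $e^{-\nu x}+\nu x\ge1$. For $\nu\le x\le1$, the AM–GM inequality bounds it below by
$$2e^{-\nu(x+1/x)/2}\ge2e^{-(1+1/e)/2}>1.$$
Consequently, $\mathbb P(X_0\le w)\le\psi(1/w)$.

For $x_-\le u\le w\le x_+$, the clipped variable thus satisfies
$$\mathbb P(X\ge u)\le\psi(u-x_-),\qquad\mathbb P(X\le w)\le\psi(1/w-1/x_+).$$
Moreover,
$$\mathbb P(u\le X\le w)=\mathbb P(X\ge u)+\mathbb P(X\le w)-1\le\mathbb P(X\ge u)\,\mathbb P(X\le w).$$
Multiplying over the independent periods gives $q\le\psi(Y)$, and hence $qY\le\nu$. ∎

*The oscillatory system.* Consider $\mathcal P_k^{\rm osc}$ with $\gamma=\sqrt k$ and range $[\varepsilon,1/\varepsilon]$. Apply Lemma A.2(a) on piece $j$, using the tuning $w_j$ for $h'$ and the tuning $u_j$ for $h''$. The piece contributes at most
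$$\alpha(w_j)+Tb(w_j)+\frac Tk\big(\alpha(u_j)+b(u_j)\big).$$
With $\theta=\varepsilon^{-2}\max(k/T,1/k)$, it follows that
$$\|H\mathbf r\|_\infty\le\frac{\bar zT(1+\theta)}{2\sqrt k}\sum_j\Big(u_j+\frac1{w_j}\Big). \tag{12}$$
Lemma A.4 then gives
$$\mathbb I(\pi)\le\frac{\bar zT(1+\theta)}{2\sqrt k}\,(\nu+2\varepsilon R'). \tag{13}$$
Dividing (11) by (13),
$$G_T(\tau)\ge\frac z{\bar z}\cdot\frac{2(N-k-2)}{T(1+\theta)(\nu+2\varepsilon R')}. \tag{14}$$

*The bound $\Gamma_R\ge2\sqrt e\,R$.* Fix $R$, and take $N=RT$, $k=\lceil\sqrt N\rceil$ and $\varepsilon=N^{-1/8}$. Let $\tau\to\infty$ and then $T\to\infty$. Then $\theta\to0$, and the right side of (14) tends to $2R/\nu=2\sqrt e\,R$.

*The bound $\Gamma_{\rm fr}\ge4$.* Use the same system, $\gamma$, $k$ and $\varepsilon$. Let $U$ be the ratio of two independent uniform variables on $(0,1)$. Thus $\mathbb P(U\le x)=x/2$ for $x\le1$, and $1/U$ has the same law as $U$. For $0<u\le w$,
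$$\Big(u+\frac1w\Big)\,\mathbb P(u\le U\le w)\le\frac12. \tag{15}$$
Indeed, if $u\le1\le w$, the left side is $y(1-y/2)$ with $y=u+1/w$. If $1\le u\le w$, it is
$$\tfrac12\Big(1+\frac1{uw}\Big)\Big(1-\frac uw\Big)\le\tfrac12\Big(1-\frac{u^2}{w^2}\Big).$$
The case $w\le1$ follows by symmetry.

Draw $X$ once from the law of $U$ conditioned on $[\varepsilon,1/\varepsilon]$, an event of probability $1-\varepsilon$, and use (3). Inequality (12) holds with one piece and $T=N$. By (11) and (15),
$$G_{\rm fr}(\tau)\ge\frac z{\bar z}\cdot\frac{4(1-\varepsilon)(N-k-2)}{(1+\theta)N}.$$
This tends to $4$ as $\tau\to\infty$ and then $N\to\infty$.

*The bound $N^{1/5}/10$.* Since $G\ge1$, we may assume $R:=\lfloor N^{1/5}\rfloor\ge10$. Take $T=\lceil N/R\rceil$, $k=R^2$ and $\varepsilon=1/R$. Then $T\ge R^4$, so $\theta=1$. Also $R'\le R+1$, $\nu+2\varepsilon R'\le2.81$ and $(N-k-2)/T\ge0.99R$. By (9) and (14),
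$$G(\tau)\ge0.17R\ge N^{1/5}/10.$$

*The bound $N^{1/6}/10$.* We may assume $R:=\lfloor N^{1/3}\rfloor\ge100$. Use $\mathcal P_R^{\rm pos}$, for which the eigenvalues of $A$ and $A-BK$ are nonnegative. Take $T=\lceil N/R\rceil\ge R^2$, $\gamma=1$ and range $[1,R]$.

On piece $j$, each residue is at most $\alpha(u_j)+b(u_j)\le\bar zu_j$ in magnitude. The piece contributes at most $\alpha(w_j)+Tb(w_j)\le\bar zT/w_j$ to $|h'\cdot\mathbf r|$. Since $\|h''\|_1\le2T$,
$$\|H\mathbf r\|_\infty\le\bar zT\Big(2\max_ju_j+\sum_j\frac1{w_j}\Big)\le\bar zT\Big(2+\frac{R'}R+2Y\Big).$$
Lemma A.4 gives $\mathbb I(\pi)\le4.23\,\bar zT$. By (9) and (11),
$$G(\tau)\ge\frac{N-R-2}{8.46\,T\sqrt R}\ge0.11\sqrt R\ge N^{1/6}/10.\qquad∎$$
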